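\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cS}{\mathcal S}
\newcommand{\ul}{\lfloor t/\Delta_n\rfloor}
\allowdisplaybreaks

\title[A Short Proof of the Identifiability of Covariations]
{A Short Proof of the Identifiability of Covariations for Stochastic
Evolution Equations with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Schroers' theorem that semigroup-adjusted realized
covariations identify the quadratic covariation of the semimartingale driving a
stochastic evolution equation, as well as its continuous and jump parts. The
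argument rests on It\^o's isometry and on the fact that truncation is Lipschitz
at points far from the threshold. It uses no limit theorem for semimartingales,
gives convergence in the nuclear norm, and requires only integrability of the
coefficients. We also correct the mode of convergence for the two limits that
have jumps.
\end{abstract}

\maketitle

\section{Introduction}

This article concerns the recovery of the second-order structure of the noise in
an evolution equation
\begin{equation}\label{eq:see}
df_t=\mathcal Af_t\,dt+dX_t,\qquad t\ge0,
\end{equation}
from the observations $f_{i\Delta_n}$, where $\Delta_n=1/n$. The state space is a
separable Hilbert space $H$, the operator $\mathcal A$ generates a
$C_0$-semigroup $\cS$, and $X=X^C+X^J$ is an It\^o semimartingale with continuous
part $X^C$ and jump part $X^J$. From the adjusted increments
$\tilde\Delta_i^nf:=f_{i\Delta_n}-\cS(\Delta_n)f_{(i-1)\Delta_n}$ one forms
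\begin{align*}
SARCV_t^n(u_n,-)&:=\sum_{i=1}^{\ul}(\tilde\Delta_i^nf)^{\otimes2}\,
   \ind_{g_n(\tilde\Delta_i^nf)\le u_n},\\
SARCV_t^n(u_n,+)&:=\sum_{i=1}^{\ul}(\tilde\Delta_i^nf)^{\otimes2}\,
   \ind_{g_n(\tilde\Delta_i^nf)> u_n},
\end{align*}
and their sum $SARCV_t^n$, which involves no truncation. The threshold is
$u_n=\Delta_n^w$ with $0<w<1/2$. The functions $g_n$ are measurable and satisfy,
with constants $c,C>0$,
\begin{equation}\label{eq:g}
c\|h\|\le g_n(h)\le C\|h\|,\qquad h\in H,\ n\in\mathbb N.
\end{equation}

The main result of Schroers \cite[Theorems 3.1 and 3.3]{Schroers} is that these
three statistics are consistent for $[X^C,X^C]$, $[X^J,X^J]$ and $[X,X]$,
respectively. It extends the theory of \cite{BSV22,BSV24} for continuous drivers.
The proof in \cite{Schroers}, which is the only one we know, projects onto
finitely many vectors in $D(\mathcal A^*)$, removes the semigroup by a stochastic
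Fubini theorem, and applies the finite-dimensional limit theory, in particular
\cite[Theorem 9.2.1]{JP}. It then needs a uniform bound on the projection error.
It also needs Burkholder--Davis--Gundy estimates and bounds for truncated jump
increments in order to compare the different truncation events.

We replace all of this by one approximation. Let $Y$ be the sum of the large
jumps of $X$ and of the Wiener integral of a step process close to the volatility.
\begin{itemize}
\item[(i)] By It\^o's isometry, the sequence of adjusted increments of $f$ is
close in $\ell^2$ to the sequence of ordinary increments of $Y$.
\item[(ii)] Each increment of $Y$ is eventually far below or far above the
threshold. At such points truncation is Lipschitz with constant one, so the two
sequences remain close after truncation.
\end{itemize}
The theorem is thereby reduced to the quadratic variation of Brownian motion. We
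never have to determine which increments of $f$ are truncated, and the generator
plays no role. The conclusion is also stronger. It holds in the nuclear norm
rather than the Hilbert--Schmidt norm, for $g_n$ that need not be subadditive, and
without Assumption 3.2 of \cite{Schroers} (locally bounded drift, c\`adl\`ag
volatility, deterministic envelopes for the jumps).

One point in the original statement needs correction. It asserts locally uniform
convergence to $[X,X]_t$ and $[X^J,X^J]_t$. This is false as soon as $X$ has
jumps, because the estimators register a jump only at the next observation time.
We prove uniform convergence with these two limits evaluated at the last
observation time. We deduce convergence at every fixed time and in the Skorokhod
topology, which is the usual formulation in finite dimensions
(cf.\ \cite[Theorem 2.2]{Jacod}). The assertion on $[X^C,X^C]$ needs no change.

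Several ingredients have precedents. The pathwise separation of finitely many
jumps from Brownian increments in (ii) is due to Mancini
\cite[Theorem 3.1]{Mancini}. Her treatment of infinitely many L\'evy jumps
\cite[Theorem 4.1]{Mancini} compares truncation events at levels differing by a
factor of two and estimates the resulting terms one by one. It is the closest
precursor of our Lemma \ref{lem:trunc}. Splitting jumps by size and approximating
by step integrands are classical devices (for the former cf.\ \cite{Jacod,JP}).
Strong continuity of $\cS$ on the range of the volatility is already exploited in
\cite{BSV22}. For $\mathcal A=0$ the nontruncated limit is the classical tensor
quadratic variation (cf.\ \cite{Metivier}), a result that we recover and do not
use. The convergence rates, the central limit theorem and the long-time results of
\cite{Schroers} are separate statements under further assumptions and are not
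treated here.

Section \ref{sec:setting} fixes the model. Section \ref{sec:theory} states the
results, and Section \ref{sec:appl} records a consequence for dimension reduction.
The proofs are in Appendix \ref{app:proofs}, and two elementary lemmas are in
Appendix \ref{app:aux}.

\section{Evolution Equations with Semimartingale Noise}\label{sec:setting}

We work on a filtered probability space
$(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\PP)$ with right-continuous filtration.
We write $h\otimes g=\langle h,\cdot\rangle g$ and $h^{\otimes2}=h\otimes h$. The
operator, Hilbert--Schmidt and nuclear norms are
$\|\cdot\|_{\mathrm{op}}\le\|\cdot\|_{\HS}\le\|\cdot\|_1$. Recall that
$\|h\otimes g\|_1=\|h\|\|g\|$ and
$\|\phi\psi^*\|_1\le\|\phi\|_{\HS}\|\psi\|_{\HS}$. For a c\`adl\`ag process $Z$ we
put $\Delta Z_s=Z_s-Z_{s-}$ and $\Delta_i^nZ=Z_{i\Delta_n}-Z_{(i-1)\Delta_n}$.
Further,
\[
I_i:=((i-1)\Delta_n,i\Delta_n],\qquad t_n:=\Delta_n\ul .
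\]
Convergence in probability, uniformly on compact time intervals, is abbreviated
u.c.p.

\subsection{The Driving Semimartingale}
Let $W$ be a cylindrical $(\mathcal F_t)$-Wiener process on a separable Hilbert
space $U$. Let $N$ be an $(\mathcal F_t)$-Poisson random measure with marks in
$H\setminus\{0\}$ and compensator $\nu(dz,ds)=F(dz)\,ds$, where $F$ is
$\sigma$-finite. The two parts of $X$ are
\[
X_t^C=\int_0^t\alpha_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad
X_t^J=\int_0^t\!\!\int\gamma_s(z)\,(N-\nu)(dz,ds).
\]
The drift $\alpha$ is adapted and has locally integrable paths in $H$. The
coefficients $\sigma$ and $\gamma$ are predictable, take values in $L_{\HS}(U,H)$
and $H$, and satisfy almost surely, for all $t$,
\begin{equation}\label{eq:int}
\Lambda_t:=\int_0^t\|\sigma_s\|_{\HS}^2\,ds
+\int_0^t\!\!\int\big(\|\gamma_s(z)\|^2\wedge\|\gamma_s(z)\|\big)\,\nu(dz,ds)<\infty .
\end{equation}
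This covers the locally square-integrable $\gamma$ of \cite{Schroers} as well as
the compensable large jumps of \cite[Remark 2.2]{Schroers}. The process $X$ is
c\`adl\`ag, and its jumps are the values $\gamma_s(z)$ at the atoms of $N$. With
$\Sigma_s=\sigma_s\sigma_s^*$ we set
\[
[X^C,X^C]_t:=\int_0^t\Sigma_s\,ds,\qquad
[X^J,X^J]_t:=\sum_{s\le t}(\Delta X_s)^{\otimes2},
\]
and $[X,X]:=[X^C,X^C]+[X^J,X^J]$. That these processes are the limits of the
realized covariations of $X^C$, $X^J$ and $X$ is the case $\mathcal A=0$ of the
results below.

From the theory of stochastic integration (cf.\ \cite{DPZ,PZ}) we use that the
integrals commute with stopping, and the isometries
\begin{align*}
\EE\Big\|\int_a^b\phi_s\,dW_s\Big\|^2&=\EE\int_a^b\|\phi_s\|_{\HS}^2\,ds,\\
\EE\Big\|\int_a^b\!\!\int\psi\,d(N-\nu)\Big\|^2
&=\EE\int_a^b\!\!\int\|\psi\|^2\,d\nu=\EE\int_a^b\!\!\int\|\psi\|^2\,dN
\end{align*}
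for square-integrable predictable $\phi$ and $\psi$.

\subsection{Mild Solutions and Their Increments}
The mild solution of \eqref{eq:see} is $f_t=\cS(t)f_0+\int_0^t\cS(t-s)\,dX_s$,
where the integral is taken separately against the three terms of $X$. Put
$\cS_n(s):=\cS(i\Delta_n-s)$ for $s\in I_i$. The semigroup property gives
\begin{equation}\label{eq:incr}
\tilde\Delta_i^nf=\int_{I_i}\cS_n(s)\,dX_s .
\end{equation}
Beyond this identity we only need that, for all $s>0$ and $h\in H$,
\begin{equation}\label{eq:S}
\|\cS_n(s)\|_{\mathrm{op}}\le K:=\sup_{r\le1}\|\cS(r)\|_{\mathrm{op}}\in[1,\infty),
\qquad \lim_{n\to\infty}\cS_n(s)h=h .
\end{equation}

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Identifiability of the Three Covariations}
No assumptions are needed other than those made above.

\begin{theorem}\label{thm:main}
Let $u_n=\Delta_n^w$ with $w\in(0,1/2)$ and let \eqref{eq:g} hold. Then, as
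$n\to\infty$ and in the nuclear norm,
\begin{align}
SARCV_t^n(u_n,-)-[X^C,X^C]_t&\overset{u.c.p.}{\longrightarrow}0,\label{eq:minus}\\
SARCV_t^n(u_n,+)-[X^J,X^J]_{t_n}&\overset{u.c.p.}{\longrightarrow}0,\label{eq:plus}\\
SARCV_t^n-[X,X]_{t_n}&\overset{u.c.p.}{\longrightarrow}0.\label{eq:all}
\end{align}
\end{theorem}

\subsection{The Mode of Convergence in the Presence of Jumps}
The next statement describes what happens when $t_n$ is replaced by $t$. Its second
part shows that the correction mentioned in the introduction cannot be avoided.

\begin{corollary}\label{cor:mode}
Let $(V^n,V)$ be either of the pairs
\[
\big(SARCV^n,[X,X]\big),\qquad\big(SARCV^n(u_n,+),[X^J,X^J]\big).
\]
\begin{itemize}
\item[(i)] In the nuclear norm, $V_t^n\to V_t$ in probability for every $t\ge0$,
and $V^n\to V$ in probability for the Skorokhod $J_1$-topology on $[0,T]$, for
every $T\in\mathbb N$.
\item[(ii)] In either the nuclear or the Hilbert--Schmidt norm, $V^n\to V$ u.c.p.\
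if and only if $X$ is almost surely continuous.
\end{itemize}
\end{corollary}

\section{Application to Dimension Reduction}\label{sec:appl}

In \cite{Schroers} the number $d$ of factors is chosen through the explained
variation $\sum_{k\le d}\lambda_k(Q)/\operatorname{tr}Q$, where
$\lambda_1(Q)\ge\lambda_2(Q)\ge\dots$ are the eigenvalues of a covariation $Q$. In
infinite dimensions the trace is not continuous for the Hilbert--Schmidt norm,
whereas the trace and the eigenvalues are Lipschitz for the nuclear norm. Theorem
\ref{thm:main} therefore shows that the explained variation of $SARCV_T^n(u_n,-)$
converges in probability to that of $[X^C,X^C]_T$, on the event where the latter
operator is nonzero.

\appendix

\section{Proofs of the Limit Theorems}\label{app:proofs}

Fix $T\in\mathbb N$. For a sequence $x=(x_i)_{i=1}^{nT}$ in $H$ and $t\le T$ put
\[
|x|:=\Big(\sum_{i=1}^{nT}\|x_i\|^2\Big)^{1/2},\qquad
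R_t(x):=\sum_{i=1}^{\ul}x_i^{\otimes2}.
\]
Expanding $(y_i+(x_i-y_i))^{\otimes2}$ and applying the Cauchy--Schwarz inequality
gives
\begin{equation}\label{eq:R}
\sup_{t\le T}\|R_t(x)-R_t(y)\|_1\le|x-y|^2+2|x-y|\,|y| .
\end{equation}

We call random variables $Z^{n,m}\ge0$ \emph{negligible} if
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\PP[Z^{n,m}>\eta]=0\qquad\text{for all }\eta>0 .
\]
Negligibility is preserved under sums, squares, and multiplication by a family that
is bounded in probability. It is inherited through any upper bound that holds, for
each $m$, almost surely for all large $n$.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We may assume that $\Lambda_T\le L$ for a constant $L$. Indeed, multiply $\sigma$
and $\gamma$ by $\ind_{[0,\tau]}$, where $\tau=\inf\{t:\Lambda_t\ge L\}$. On the
event $\{\Lambda_T<L\}$ this changes neither $X$ on $[0,T]$ nor the integrals
\eqref{eq:incr} with $i\le nT$, and the probability of this event tends to one as
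$L\to\infty$.

\medskip\noindent\emph{Step 1: The comparison process.}
For $m\in\mathbb N$ let $\gamma^m:=\gamma\,\ind_{\|\gamma\|\le1/m}$. Choose
elementary processes $\sigma^m$, of the form \eqref{eq:elem} below, that converge
to $\sigma$ in $L^2(\Omega\times[0,T];L_{\HS}(U,H))$. Then
\[
\varepsilon_m:=\EE\int_0^T\|\sigma_s-\sigma^m_s\|_{\HS}^2\,ds
+\EE\int_0^T\!\!\int\|\gamma^m\|^2\,d\nu\longrightarrow0,
\]
where the second term vanishes by dominated convergence. Set
\[
B_t:=\int_0^t\sigma_s^m\,dW_s,\qquad
J_t:=\sum_{s\le t}\Delta X_s\,\ind_{\|\Delta X_s\|>1/m}
=\int_0^t\!\!\int(\gamma-\gamma^m)\,dN .
\]
Since $X$ is c\`adl\`ag, $J$ has a finite number $\kappa$ of jumps in $[0,T]$.
Suppressing $n$ and $m$ from the notation, we consider the sequences
\[
x_i:=\tilde\Delta_i^nf,\qquad b_i:=\Delta_i^nB,\qquad j_i:=\Delta_i^nJ,\qquad
y_i:=b_i+j_i .
\]

\medskip\noindent\emph{Step 2: $|x-y|$ is negligible.}
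The process $\alpha_s^m:=\alpha_s-\int(\gamma_s-\gamma^m_s)\,dF$ has integrable
paths on $[0,T]$, because $\|\gamma-\gamma^m\|\le m(\|\gamma\|^2\wedge\|\gamma\|)$.
By \eqref{eq:incr} we have $x-y=p+q$, where
\begin{align*}
p_i&:=\int_{I_i}\cS_n(s)\alpha_s^m\,ds+\sum_{s\in I_i}\big(\cS_n(s)\Delta J_s-\Delta J_s\big),\\
q_i&:=\int_{I_i}\big(\cS_n(s)\sigma_s-\sigma_s^m\big)\,dW_s
+\int_{I_i}\!\int\cS_n(s)\gamma_s^m(z)\,(N-\nu)(dz,ds).
\end{align*}
The first sequence satisfies
\[
|p|\le K\Big(\max_{i}\int_{I_i}\|\alpha_s^m\|\,ds\Big)^{1/2}
\Big(\int_0^T\|\alpha_s^m\|\,ds\Big)^{1/2}
+\sum_{s\le T}\|\cS_n(s)\Delta J_s-\Delta J_s\| .
\]
As $n\to\infty$, the maximum tends to zero by absolute continuity of the integral,
and each of the $\kappa$ terms of the sum tends to zero by \eqref{eq:S}. Thus
$|p|\to0$ almost surely for each $m$. For the second sequence the isometries give
\[
\EE|q|^2\le2\,\EE\int_0^T\|\cS_n(s)\sigma_s-\sigma_s^m\|_{\HS}^2\,ds
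+2K^2\,\EE\int_0^T\!\!\int\|\gamma^m\|^2\,d\nu .
\]
If $(e_k)$ is an orthonormal basis of $U$, then \eqref{eq:S} and dominated
convergence in $(\omega,s,k)$ show that
$\EE\int_0^T\sum_k\|\cS_n(s)\sigma_se_k-\sigma_se_k\|^2\,ds\to0$. Hence
$\limsup_n\EE|q|^2\le2K^2\varepsilon_m$, and $|x-y|$ is negligible by Markov's
inequality.

\medskip\noindent\emph{Step 3: Truncation.}
Let $\theta^-(h):=h\,\ind_{g_n(h)\le u_n}$ and $\theta^+(h):=h-\theta^-(h)$. We
apply these maps to sequences entrywise, so that
$SARCV_t^n(u_n,\pm)=R_t(\theta^\pm x)$. Fix $m$ and put $\delta_n:=\max_i\|b_i\|$.
By Lemma \ref{lem:elem}, $\delta_n/u_n\to0$ almost surely, and also $u_n\to0$. So
almost surely, for all large $n$, each $I_i$ contains at most one jump of $J$ and
\[
\delta_n\le u_n/(2C),\qquad 1/m-\delta_n\ge2u_n/c .
\]
For such $n$ there are two kinds of intervals.
\begin{itemize}
\item If $I_i$ contains no jump of $J$, then $\|y_i\|\le u_n/(2C)$. Hence
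$\theta^-y_i=b_i$ and $\theta^+y_i=0=j_i$.
\item If $I_i$ is one of the $\kappa$ other intervals, then $\|y_i\|\ge2u_n/c$.
Hence $\theta^-y_i=0$ and $\theta^+y_i=j_i+b_i$.
\end{itemize}
It follows that $|\theta^-y-b|=|\theta^+y-j|\le\sqrt\kappa\,\delta_n$, and that
Lemma \ref{lem:trunc} applies at every $y_i$. Consequently
\begin{equation}\label{eq:key}
|\theta^-x-b|+|\theta^+x-j|\le3|x-y|+2\sqrt\kappa\,\delta_n ,
\end{equation}
and the left-hand side is negligible by Step 2.

\medskip\noindent\emph{Step 4: Conclusion.}
We begin with the continuous part. Since
$\EE|b|^2=\EE\int_0^T\|\sigma_s^m\|_{\HS}^2\,ds$ is bounded in $n$ and $m$,
\eqref{eq:R} and \eqref{eq:key} show that
$\sup_{t\le T}\|R_t(\theta^-x)-R_t(b)\|_1$ is negligible. By Lemma \ref{lem:elem},
so is $\sup_{t\le T}\|R_t(b)-\int_0^{t_n}\sigma_s^m(\sigma_s^m)^*ds\|_1$.
Expanding as in \eqref{eq:R}, we also have
\[
\EE\int_0^T\|\sigma_s^m(\sigma_s^m)^*-\Sigma_s\|_1\,ds
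\le\varepsilon_m+2\sqrt{L\varepsilon_m}.
\]
Therefore $\sup_{t\le T}\|R_t(\theta^-x)-[X^C,X^C]_{t_n}\|_1$ is negligible.

For the jump part, let
$\rho_m:=\sum_{s\le T}\|\Delta X_s\|^2\,\ind_{\|\Delta X_s\|\le1/m}$. Then
$\EE\rho_m\le\varepsilon_m$, and in particular $\sum_{s\le T}\|\Delta X_s\|^2$ is
almost surely finite. For $n$ as in Step 3 we have
$R_t(j)=\sum_{s\le t_n}(\Delta J_s)^{\otimes2}$, so that
\[
|j|^2\le\sum_{s\le T}\|\Delta X_s\|^2,\qquad
\sup_{t\le T}\|R_t(j)-[X^J,X^J]_{t_n}\|_1\le\rho_m .
\]
Together with \eqref{eq:R} and \eqref{eq:key}, this shows that
$\sup_{t\le T}\|R_t(\theta^+x)-[X^J,X^J]_{t_n}\|_1$ is negligible.

Neither of the two estimation errors depends on $m$, so both tend to zero in
probability. This proves \eqref{eq:plus} and, by addition, \eqref{eq:all}. It also
proves \eqref{eq:minus}, because $[X^C,X^C]$ is uniformly continuous on $[0,T]$.
\end{proof}

\begin{remark}[Other truncation rules]
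The functions $g_n$ enter only pathwise, through \eqref{eq:g}, so they may depend
measurably on the whole sample. Moreover, the theorem holds for every positive
sequence $u_n\to0$ with $u_n^2/\Delta_n\to\infty$. To see this, put
$b_i':=b_i\ind_{\|b_i\|\le u_n/(2C)}$. For fixed $m$,
\[
\EE|b-b'|^2\le(2C/u_n)^2\sum_{i}\EE\|b_i\|^4=O(\Delta_n/u_n^2)\to0 .
\]
Step 3, applied with $b'$ in place of $b$ and with $y=b'+j$, then shows again that
the left-hand side of \eqref{eq:key} is negligible. Step 4 is unchanged.
\end{remark}

\subsection{Proof of Corollary \ref{cor:mode}}

\begin{proof}
Almost surely $N$ has no atom at a given time. Hence $V_{t_n}\to V_t$ almost surely
for each $t$, which gives the first claim of (i). For the same reason we may assume
that all jump times of $X$ are irrational.

For the second claim it suffices, by Theorem \ref{thm:main}, to check that
$t\mapsto V_{t_n}$ converges pathwise to $V$ in the $J_1$-topology. Given
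$\eta>0$, write $V$ on $[0,T]$ as the sum of a continuous function, a step function
with finitely many jump times $s_k\in(0,T)$, and a remainder of uniform norm at
most $\eta$. For large $n$, the piecewise linear map $\ell_n$ that fixes $0$ and
$T$ and sends each $s_k$ to $\Delta_n\lceil s_k/\Delta_n\rceil$ is an increasing
bijection of $[0,T]$ with $|\ell_n(t)-t|\le\Delta_n$. We have
$(\ell_n(t))_n\ge s_k$ if and only if $t\ge s_k$. The step functions therefore
cancel, and $\limsup_n\sup_{t\le T}\|V_{(\ell_n(t))_n}-V_t\|_1\le2\eta$.

We turn to (ii). If $X$ is continuous, then so is $V$, and $t_n$ may be replaced by
$t$ in Theorem \ref{thm:main}. If $X$ jumps at an irrational time $s<T$, then $V^n$
is constant near $s$, while $V$ jumps by $(\Delta X_s)^{\otimes2}$. Thus
\[
\sup_{t\le T}\|V_t^n-V_t\|_{\HS}\ge\tfrac12\|\Delta X_s\|^2\qquad\text{for every }n .
\]
This rules out u.c.p.\ convergence when jumps occur with positive probability.
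\end{proof}

\section{Auxiliary Results}\label{app:aux}

The first lemma is the Lipschitz property of truncation. Only one of the two points
has to stay away from the threshold.

\begin{lemma}\label{lem:trunc}
Let $u>0$ and $c\|\cdot\|\le g\le C\|\cdot\|$ on $H$. Put
$\theta^-(h)=h\,\ind_{g(h)\le u}$ and $\theta^+(h)=h-\theta^-(h)$. If
$\|y\|\le u/(2C)$ or $\|y\|\ge2u/c$, then for every $x\in H$
\[
\|\theta^-(x)-\theta^-(y)\|\le\|x-y\|,\qquad
\|\theta^+(x)-\theta^+(y)\|\le2\|x-y\| .
\]
\end{lemma}

\begin{proof}
The second inequality follows from the first. The first is clear if $g(x)$ and
$g(y)$ are both at most $u$ or both larger than $u$. If $g(y)\le u<g(x)$, then $y$
must satisfy the first alternative. So $\|x\|>u/C\ge2\|y\|$, and the left-hand side
equals $\|y\|\le\|x\|-\|y\|$. If $g(x)\le u<g(y)$, then $y$ must satisfy the second
alternative. So $\|y\|\ge2u/c\ge2\|x\|$, and the left-hand side equals
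$\|x\|\le\|y\|-\|x\|$.
\end{proof}

We call a process \emph{elementary} if it is a finite sum
\begin{equation}\label{eq:elem}
\phi_s=\sum_{k=1}^d\ind_{E_k}(s)\,v_k\otimes h_k ,
\end{equation}
where $E_k=(r_k,r_k']\subset(0,T]$, the $v_k\in U$ are deterministic unit vectors,
and $h_k$ is a bounded $\mathcal F_{r_k}$-measurable random element of $H$. Such
processes are dense among the predictable elements of
$L^2(\Omega\times[0,T];L_{\HS}(U,H))$. Indeed, the sets $G\times(r,r']$ with
$G\in\mathcal F_r$ form a $\pi$-system generating the predictable $\sigma$-field on
$\Omega\times(0,T]$, and operators of finite rank are dense in $L_{\HS}(U,H)$.

\begin{lemma}\label{lem:elem}
Let $\phi$ be elementary, $b_i=\int_{I_i}\phi_s\,dW_s$ and $w\in(0,1/2)$. As
$n\to\infty$, we have $\Delta_n^{-w}\max_{i\le nT}\|b_i\|\to0$ almost surely, and
\[
\sup_{t\le T}\Big\|R_t(b)-\int_0^{t_n}\phi_s\phi_s^*\,ds\Big\|_1\longrightarrow0
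\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
We have $b_i=\sum_k\beta_i^kh_k$, where $\beta_i^k$ is the increment of the real
Brownian motion $W(v_k)$ over $I_i\cap E_k$. The first claim holds because Brownian
paths are H\"older continuous on $[0,T]$ of every order below $1/2$. For the second
claim, put
\[
\zeta_i^{kl}:=\beta_i^k\beta_i^l
-\langle v_k,v_l\rangle\operatorname{Leb}(I_i\cap E_k\cap E_l),
\]
so that
\[
R_t(b)-\int_0^{t_n}\phi_s\phi_s^*\,ds
=\sum_{k,l=1}^d\Big(\sum_{i=1}^{\ul}\zeta_i^{kl}\Big)\,h_k\otimes h_l .
\]
For fixed $k$ and $l$, the variables $\zeta_i^{kl}$, $i\le nT$, are independent and
centered, with variance at most $3\Delta_n^2$. By Kolmogorov's maximal inequality,
the probability that one of their partial sums exceeds $\eta>0$ in absolute value
is at most $3T\Delta_n/\eta^2$. The claim follows, since the finitely many norms
$\|h_k\otimes h_l\|_1$ are bounded.
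\end{proof}

\end{document}
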